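\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\Aad}{\mathfrak{A}_{ad}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}^{N-1}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dv}{div}

\title[A short proof of the Horsin--Kogut approximation theorem]
{A Short Proof of the Horsin--Kogut Approximation Theorem for an
Optimal $L^2$-Control Problem in Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Horsin and Kogut study an optimal control problem in the coefficients of a
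linear elliptic equation, where the skew-symmetric part of the control is
dominated by a matrix $A^\ast\in L^2$. Their main theorem says that, for
$A^\ast$ of $\F$-type, this problem is the variational limit of problems in
perforated domains with penalized fictitious boundary controls. We give a short
proof in which the recovery sequence has zero fictitious control. For Lipschitz
holes with vanishing perimeter and uniformly bounded extensions, and with the
penalty taken in the dual trace norm, the argument shows that variational
convergence is equivalent to the energy equality for all admissible pairs. It
also turns out that the $\F$-type condition forces $A^\ast$ to be bounded,
whereas the equivalence covers unbounded matrices as well.
\end{abstract}

\maketitle

The subject of this note is the optimal control problem (OCP)
\begin{equation}\label{ocp}
\left\{
\begin{array}{c}
\displaystyle\text{Minimize } I(A,y)=\|y-y_d\|^2_{L^2(\Omega)}
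 +\int_\Omega A^{sym}\nabla y\cdot\nabla y\,dx\\[2ex]
\text{subject to }\ -\dv(A\nabla y)=f\ \text{ in }\Omega,\quad
y\in H^1_0(\Omega),\quad A\in\Aad ,
\end{array}
\right.
\end{equation}
posed by Horsin and Kogut \cite{HK}. The symmetric part $A^{sym}$ of the control
is bounded and uniformly positive, while its skew-symmetric part $A^{skew}$ is
dominated by a matrix $A^\ast$ which is only square integrable. For such
coefficients, weak solutions may be non-unique and may violate the energy
equality $\int_\Omega A^{sym}\nabla y\cdot\nabla y\,dx=\langle f,y\rangle$, as
Zhikov showed \cite{Zh}.

To approximate \eqref{ocp}, Horsin and Kogut cut out the region where
$|A^\ast|\ge\e^{-1}$ and place a penalized Neumann control on the boundary of
the holes. Their main theorem \cite[Theorem~6.5]{HK} identifies \eqref{ocp} as
the variational limit of these problems when $A^\ast$ is of what they call
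$\F$-type. It is restated with one hypothesis fewer by Horsin, Kogut and Wilk
\cite[Theorem~3.5]{HKW}, and a related scheme is used in \cite{DDKM}.
Theorem~\ref{main} below contains both statements.

The argument of \cite{HK} distinguishes cases according to the kernel of the
operator, builds the fictitious control from the conormal derivative of a kernel
element, estimates this flux on the holes, and adjusts the energy with a second
kernel element. The proof in \cite{HKW} starts from the same construction. We
need none of these steps. We set the fictitious control equal to zero and test
the Neumann problem with its own solution, so that the energies converge to
$\langle f,y\rangle$. The energy equality then identifies both the limit state
and the limit cost.

Computing a limit energy from the equation is a classical device. It is applied
to $L^\infty$-approximations of the coefficients in \cite[Theorem~3.4]{HK},
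where it is credited to Cioranescu and Murat, and that proof is the closest model
for ours. The energy inequality for limits of regularized solutions, and the link
between the energy equality and uniqueness, come from \cite{Zh}; see also
\cite[Section~2]{Su}. What we add is that these ideas settle the perforated
problem and give a necessary and sufficient condition, together with an analysis
of the $\F$-type hypothesis. No result of \cite{HK,HKW} is used.

Sections~\ref{s1} and~\ref{s2} fix the setting, and Section~\ref{s3} contains the
proof. There we find that the $\F$-type hypothesis is much stronger than it
looks: it forces $A^\ast\in L^\infty$, so that the holes eventually disappear
(Lemma~\ref{bounded}). For this reason we first prove the convergence result in
a form that does not depend on this degeneracy (Theorem~\ref{criterion}).
Section~\ref{s4}, which is not needed for the main theorem, treats states that
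violate the energy equality. For regular perforations
(Definition~\ref{regular}) they cannot be recovered with the penalty in the dual
trace norm, but they can with a weaker one.

\section{Notation and Preliminaries}\label{s1}

Throughout, $\Omega\subset\R^N$, $N\ge2$, is a bounded Lipschitz domain, and
$H^1_0(\Omega)$ carries the norm $\|y\|=\|\nabla y\|_{L^2(\Omega)}$. For a
matrix we put $|A|=\max_{i,j}|a_{ij}|$. For skew-symmetric matrix fields,
$A\preceq B$ means that $|a_{ij}|\le|b_{ij}|$ a.e.\ for all $i,j$. Given
$A\in L^2(\Omega;\R^{N\times N})$, we write $D(A)$ for the set of
$h\in H^1_0(\Omega)$ with $\dv(A^{skew}\nabla h)\in H^{-1}(\Omega)$.

Fix constants $0<\alpha\le\beta$ and $c>0$, a skew-symmetric field
$A^\ast\in L^2(\Omega;\R^{N\times N})$, and a compact convex set
$\mathcal{Q}\subset L^2(\Omega;\R^{N\times N})$ of skew-symmetric fields with
$0\in\mathcal{Q}$. We also fix a representative of $A^\ast$, taken to be bounded
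if $A^\ast$ is essentially bounded. Let $\B$ consist of the fields $A$ such that
\[
\alpha\,\mathrm{Id}\le A^{sym}\le\beta\,\mathrm{Id}\ \text{ a.e.},\qquad
TV(a^{sym}_{ij})\le c\ \text{ for all }i,j,\qquad A^{skew}\preceq A^\ast,
\]
where $TV$ is the total variation in $\Omega$. The admissible controls are
\[
\Aad=\{A\in\B:\ A^{skew}\in\mathcal{Q}\}.
\]
This set contains $\alpha\,\mathrm{Id}$ and is compact in $L^2$. Indeed,
$BV(\Omega)$ embeds compactly in $L^1(\Omega)$ and $TV$ is lower semicontinuous
in $L^1$ \cite[Section~5.2]{EG}, the symmetric parts are uniformly bounded, and
the pointwise constraints are preserved by a.e.\ convergence.

\begin{lemma}\label{ws}
Let $A_k,A\in\B$, $A_k\to A$ in $L^2$, and $\xi_k\wto\xi$ in $L^2(\Omega;\R^N)$.
Then
\begin{gather*}
\int_\Omega A_k\xi_k\cdot\nabla\varphi\,dx\to
\int_\Omega A\xi\cdot\nabla\varphi\,dx\quad\forall\,\varphi\in C_0^\infty(\R^N),\\
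\liminf_{k\to\infty}\int_\Omega A_k^{sym}\xi_k\cdot\xi_k\,dx\ge
\int_\Omega A^{sym}\xi\cdot\xi\,dx .
\end{gather*}
\end{lemma}

\begin{proof}
The first claim holds because $A_k^t\nabla\varphi\to A^t\nabla\varphi$ in $L^2$.
For the second, integrate the inequality
$A_k^{sym}\xi_k\cdot\xi_k\ge A_k^{sym}\xi\cdot(2\xi_k-\xi)$ and note that
$A_k^{sym}\xi\to A^{sym}\xi$ in $L^2$ by dominated convergence.
\end{proof}

\section{Setting of the Optimal Control Problems}\label{s2}

\noindent\textit{The original problem.}
Let $f\in H^{-1}(\Omega)$ and $y_d\in L^2(\Omega)$. The set $\Xi$ of admissible
pairs consists of all $(A,y)\in\Aad\times H^1_0(\Omega)$ with
\begin{equation}\label{state}
\int_\Omega A\nabla y\cdot\nabla\varphi\,dx=\langle f,\varphi\rangle
\quad\forall\,\varphi\in C_0^\infty(\Omega).
\end{equation}
Such a $y$ lies in $D(A)$, since $A^{sym}\nabla y\in L^2$. We abbreviate
$E_A(y)=\int_\Omega A^{sym}\nabla y\cdot\nabla y\,dx$. For completeness we
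include the existence result of \cite{HK}, proved as there by the direct method.

\begin{proposition}
The functional $I$ attains its minimum on $\Xi$.
\end{proposition}

\begin{proof}
The control $\alpha\,\mathrm{Id}$ has a state, so $\Xi\ne\emptyset$. As $\Aad$ is
compact and $I(A,y)\ge\alpha\|y\|^2$, some minimizing sequence satisfies
$A_k\to A\in\Aad$ in $L^2$ and $y_k\wto y$ in $H^1_0(\Omega)$. By Lemma~\ref{ws},
the pair $(A,y)$ is admissible and optimal.
\end{proof}

\noindent\textit{Perforated domains.}
Let $\e$ run through a sequence decreasing to $0$, and put
\[
Q_\e=\Omega\cap\overline{\{x\in\Omega:|A^\ast(x)|\ge\e^{-1}\}},\qquad
\Omega_\e=\Omega\setminus Q_\e,\qquad
\Gamma_\e=\partial\Omega_\e\setminus\partial\Omega .
\]
We denote by $\chi_\e$ the characteristic function of $\Omega_\e$.

\begin{definition}[{\cite[Definition~6.1]{HK}}]\label{Ftype}
The matrix $A^\ast$ is of \emph{$\F$-type} (along the chosen sequence) if:
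\begin{enumerate}
\item[(i)] each $\Omega_\e$ is a connected Lipschitz domain,
$\partial\Omega\subset\partial\Omega_\e$, and
$\inf_\e\operatorname{dist}(\Gamma_\e,\partial\Omega)>0$;
\item[(ii)] $\Hs(\Gamma_\e)=o(\e)$;
\item[(iii)] whenever $A\in L^2(\Omega;\R^{N\times N})$, $A^{skew}\preceq A^\ast$
and $h\in D(A)$, there is a constant $C_{A,h}$ such that, for all $\e$ and all
$\varphi\in C_0^\infty(\R^N)$,
\[
\Big|\int_{Q_\e}A^{skew}\nabla h\cdot\nabla\varphi\,dx\Big|
\le C_{A,h}\,\rho_\e\|\nabla\varphi\|_{L^2(Q_\e)},\qquad
\rho_\e:=\sqrt{|Q_\e|/\e}.
\]
\end{enumerate}
\end{definition}

Condition (i) is assumed from now on. Applying the divergence theorem to the
field $x$ on $\Omega$ and on $\Omega_\e$, and subtracting, we get
\begin{equation}\label{volume}
N|Q_\e|\le\sup_{x\in\Omega}|x|\ \Hs(\Gamma_\e).
\end{equation}

Let $V_\e$ be the closure in $H^1(\Omega_\e)$ of the functions of
$C_0^\infty(\R^N)$ that vanish on $\partial\Omega$, normed by
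$\|y\|_\e=\|\nabla y\|_{L^2(\Omega_\e)}$. We give $H^{1/2}(\Gamma_\e)$ its norm
as the trace space of $V_\e$, and $H^{-1/2}(\Gamma_\e)$ the dual norm
$\|\cdot\|_{-1/2}$, so that $|\langle v,y\rangle|\le\|v\|_{-1/2}\|y\|_\e$. No
particular norm is specified in \cite{HK}, and by Lemma~\ref{bounded} the choice
has no effect on Theorem~\ref{main}.

\begin{definition}\label{regular}
The perforation is \emph{regular} if (i) holds, $\Hs(\Gamma_\e)\to0$, and there
is a constant $C$ such that, for all small $\e$, each $y\in V_\e$ has an
extension $P_\e y\in H^1_0(\Omega)$ with $\|P_\e y\|\le C\|y\|_\e$.
\end{definition}

\noindent\textit{The regularized problems.}
Let $\sigma>0$, and let $f_\e\in L^2(\Omega)$ satisfy $\chi_\e f_\e\to f$ in
$H^{-1}(\Omega)$. The set $\Xi_\e$ consists of the triples
$(A,v,y)\in\B\times H^{-1/2}(\Gamma_\e)\times V_\e$ with
\begin{equation}\label{neumann}
\int_{\Omega_\e}A\nabla y\cdot\nabla\varphi\,dx
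=\int_{\Omega_\e}f_\e\varphi\,dx+\langle v,\varphi\rangle
\quad\forall\,\varphi\in V_\e .
\end{equation}
Every $A\in\B$ is bounded on $\Omega_\e$, so each pair $(A,v)$ has exactly one
state by the Lax--Milgram lemma. The regularized problem is
\begin{equation}\label{ocpe}
\text{Minimize }\ I_\e(A,v,y)=J_\e(A,y)+\e^{-\sigma}\|v\|^2_{-1/2}
\ \text{ over }\ \Xi_\e,
\end{equation}
where $J_\e(A,y)=\|y-y_d\|^2_{L^2(\Omega_\e)}
+\int_{\Omega_\e}A^{sym}\nabla y\cdot\nabla y\,dx$.

As in \cite[Definition~6.4]{HK}, triples $(A_\e,v_\e,y_\e)$ are said to
\emph{$w$-converge} to a pair $(A,y)\in\Aad\times H^1_0(\Omega)$ if $A_\e\to A$
in $L^2$ and
\begin{equation}\label{wconv}
\begin{gathered}
\|v_\e\|^2_{-1/2}=O\big(\Hs(\Gamma_\e)\big),\\
\int_{\Omega_\e}\nabla y_\e\cdot\nabla\varphi\,dx\to
\int_\Omega\nabla y\cdot\nabla\varphi\,dx
\quad\forall\,\varphi\in C_0^\infty(\Omega).
\end{gathered}
\end{equation}
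The convergence of $A_\e^{sym}$ in every $L^p$, $p<\infty$, and weakly-$\ast$ in
$L^\infty$, also listed in \cite{HK}, then follows from the uniform bound.

\begin{definition}\label{varlim}
Problem \eqref{ocp} is the \emph{variational limit} of \eqref{ocpe} if:
\begin{enumerate}
\item[(d)] each pair in $\Aad\times H^1_0(\Omega)$ is a $w$-limit of triples, not
necessarily in $\Xi_\e$;
\item[(dd)] if $(A_\e,v_\e,y_\e)\in\Xi_\e$ $w$-converge to $(A,y)$ along a
subsequence, then $(A,y)\in\Xi$ and $I(A,y)\le\liminf I_\e(A_\e,v_\e,y_\e)$ along
that subsequence;
\item[(ddd)] each $(A,y)\in\Xi$ has a \emph{recovery sequence}, that is, triples
$(A_\e,v_\e,y_\e)\in\Xi_\e$ which $w$-converge to $(A,y)$ and satisfy
$\limsup I_\e(A_\e,v_\e,y_\e)\le I(A,y)$.
\end{enumerate}
\end{definition}

In \cite[Definition~1.3]{HK} an arbitrarily small error is allowed in (d) and
(ddd), and in \cite{HKW} the first condition is omitted.
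Definition~\ref{varlim} implies both versions.

\section{On Approximation of OCP (\ref{ocp}) in Perforated Domains}\label{s3}

A single passage to the limit serves for both (dd) and (ddd).

\begin{lemma}\label{limit}
Let the perforation be regular. Suppose that, along a subsequence,
$(A_\e,v_\e,y_\e)\in\Xi_\e$, $A_\e\to A\in\Aad$ in $L^2$, and
$\|v_\e\|_{-1/2}\to0$. Then $P_\e y_\e$ is bounded in $H^1_0(\Omega)$. Along any
further subsequence with $P_\e y_\e\wto y$, we have
$\chi_\e\nabla y_\e\wto\nabla y$ in $L^2$, $(A,y)\in\Xi$, and
\begin{equation}\label{key}
\lim J_\e(A_\e,y_\e)=\|y-y_d\|^2_{L^2(\Omega)}+\langle f,y\rangle\ \ge\ I(A,y).
\end{equation}
\end{lemma}

\begin{proof}
Take $\varphi=y_\e$ in \eqref{neumann}. The skew-symmetric part drops out, and
\begin{equation}\label{test}
\alpha\|y_\e\|_\e^2\le
\int_{\Omega_\e}A_\e^{sym}\nabla y_\e\cdot\nabla y_\e\,dx
=\langle\chi_\e f_\e,P_\e y_\e\rangle+\langle v_\e,y_\e\rangle
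\le C\|y_\e\|_\e .
\end{equation}
This gives the bound. Let $P_\e y_\e\wto y$. Since $|Q_\e|\to0$ by
\eqref{volume}, we have $\chi_\e\nabla y_\e\wto\nabla y$ and, by Rellich's
theorem, $\chi_\e(y_\e-y_d)\to y-y_d$ in $L^2$. By the first part of
Lemma~\ref{ws}, \eqref{neumann} passes to \eqref{state} in the limit. The
equality in \eqref{test} shows that the energies tend to $\langle f,y\rangle$,
and by the second part of Lemma~\ref{ws} this number is at least $E_A(y)$.
\end{proof}

\begin{theorem}\label{criterion}
Let the perforation be regular. Then \eqref{ocp} is the variational limit of
\eqref{ocpe} if and only if
\begin{equation}\label{energy}
E_A(y)=\langle f,y\rangle\quad\text{for all }(A,y)\in\Xi .
\end{equation}
\end{theorem}

\begin{proof}
Step 1: (d) and (dd) always hold. For (d), take $(A,0,y|_{\Omega_\e})$. Next, let
triples in $\Xi_\e$ $w$-converge to $(A,y)$. Then $\|v_\e\|_{-1/2}\to0$, so
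Lemma~\ref{limit} applies. By \eqref{wconv}, any weak cluster point $z$ of
$P_\e y_\e$ satisfies $\int_\Omega\nabla(z-y)\cdot\nabla\varphi\,dx=0$ for all
$\varphi\in C_0^\infty(\Omega)$, that is, $z=y$. Hence $(A,y)\in\Xi$ and
\eqref{key} holds. As $I_\e\ge J_\e$, this proves (dd).

Step 2: \eqref{energy} implies (ddd). Let $(A,y)\in\Xi$. If $z$ is another state
for $A$, so is $(y+z)/2$, and the parallelogram law and \eqref{energy} give
\[
E_A\Big(\frac{y-z}{2}\Big)
=\frac{E_A(y)+E_A(z)}{2}-E_A\Big(\frac{y+z}{2}\Big)=0 .
\]
Thus $y$ is the only state for $A$. Now let $y_\e$ solve \eqref{neumann} with
this $A$ and with $v=0$. By Lemma~\ref{limit}, the sequence $P_\e y_\e$ is bounded
and each of its weak cluster points is a state for $A$. So $P_\e y_\e\wto y$, and
$(A,0,y_\e)$ $w$-converge to $(A,y)$. By \eqref{key} and \eqref{energy},
$I_\e(A,0,y_\e)\to I(A,y)$.

Step 3: (ddd) implies \eqref{energy}. A recovery sequence for $(A,y)$ satisfies
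\eqref{key} by Step~1, and also $\lim J_\e\le\limsup I_\e\le I(A,y)$. So there is
equality in \eqref{key}, which means $E_A(y)=\langle f,y\rangle$.
\end{proof}

It remains to check regularity and \eqref{energy} for matrices of $\F$-type.

\begin{lemma}\label{bounded}
If $A^\ast$ is of $\F$-type, then $A^\ast\in L^\infty$. Hence $\Omega_\e=\Omega$
and $\Gamma_\e=\emptyset$ for all small $\e$.
\end{lemma}

\begin{proof}
By (ii) and \eqref{volume}, $\rho_\e\to0$. Suppose that an entry $a^\ast_{ij}$ is
not essentially bounded, and put $K=\{|a^\ast_{ij}|\ge1\}$. Then
$|K\cap Q_\e|>0$ for every $\e$. Write
$\{\varphi,h\}=\partial_i\varphi\,\partial_jh-\partial_j\varphi\,\partial_ih$.

Let $b$ lie in the unit ball of $L^\infty(K)$, and extend it by zero. The matrix
$B=b\,(e_i\otimes e_j-e_j\otimes e_i)$ satisfies $B\preceq A^\ast$, and
$D(B)=H^1_0(\Omega)$ because $B$ is bounded. So by (iii) the continuous bilinear
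forms
\[
(b,h)\mapsto\rho_\e^{-1}\int_{K\cap Q_\e}b\,\{\varphi,h\}\,dx
\quad\text{on }L^\infty(K)\times H^1_0(\Omega),
\]
indexed by $\e$ and by $\varphi\in C_0^\infty(\Omega)$ with $\|\varphi\|\le1$,
form a pointwise bounded family. The Banach--Steinhaus theorem, applied in each
variable in turn, bounds their norms by one constant $C$. Choosing
$b=\operatorname{sign}\{\varphi,h\}$ we obtain
\[
\int_{K\cap Q_\e}|\{\varphi,h\}|\,dx\le C\rho_\e\|\varphi\|\,\|h\|
\quad\forall\,\varphi,h\in C_0^\infty(\Omega).
\]
Fix $\varphi_0,h_0\in C_0^\infty(\R^N)$ with $\{\varphi_0,h_0\}\not\equiv0$. For
given $\e$, let $x_0\in\Omega$ be a density point of $K\cap Q_\e$, and insert
$\varphi_0((x-x_0)/r)$ and $h_0((x-x_0)/r)$. Dividing by $r^{N-2}$ and letting
$r\to0$ gives
\[
0<\int_{\R^N}|\{\varphi_0,h_0\}|\,dx\le
C\rho_\e\|\nabla\varphi_0\|_{L^2(\R^N)}\|\nabla h_0\|_{L^2(\R^N)} .
\]
This contradicts $\rho_\e\to0$.
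\end{proof}

The main theorem of \cite{HK} now follows.

\begin{theorem}\label{main}
Let $A^\ast$ be of $\F$-type, $f\in H^{-1}(\Omega)$, $y_d\in L^2(\Omega)$ and
$\sigma>0$. Let $f_\e\in L^2(\Omega)$ satisfy $\chi_\e f_\e\to f$ in
$H^{-1}(\Omega)$. Then \eqref{ocp} is the variational limit of \eqref{ocpe} as
$\e\to0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{bounded}, the perforation is regular, with $P_\e$ the identity.
Every $A\in\Aad$ is bounded, so $\varphi=y$ is allowed in \eqref{state}, which
gives \eqref{energy}. Apply Theorem~\ref{criterion}.
\end{proof}

\begin{remark}
In \cite{HK,HKW} the uniformly bounded extensions are quoted from the
literature. If they are granted, Lemma~\ref{bounded} can be skipped, since
\eqref{energy} follows directly from a much weaker form of (iii). Assume (iii)
only for $(A,h)=(A,y)\in\Xi$, and with $1$ in place of $\rho_\e$. Then
\eqref{state} gives
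\[
\Big|\langle f,\varphi\rangle-\int_\Omega A^{sym}\nabla y\cdot\nabla\varphi\,dx
-\int_{\Omega_\e}A^{skew}\nabla y\cdot\nabla\varphi\,dx\Big|
\le C_{A,y}\|\nabla\varphi\|_{L^2(Q_\e)} .
\]
For fixed $\e$, every term is continuous in $\varphi\in H^1_0(\Omega)$. Taking
$\varphi=y$ we find
$|\langle f,y\rangle-E_A(y)|\le C_{A,y}\|\nabla y\|_{L^2(Q_\e)}\to0$.
\end{remark}

\begin{remark}
Two further assumptions of \cite[Theorem~6.5]{HK} were not needed. One is
$\e^{-\sigma}\Hs(\Gamma_\e)\to0$. The other is that the form
$[y,y]_A:=-\langle\dv(A^{skew}\nabla y),y\rangle$ does not vanish identically on
$D(A)$ for admissible $A$ with $A^{skew}=A^\ast$. By Lemma~\ref{bounded}, this
can hold for a matrix of $\F$-type only vacuously. It is absent from
\cite[Theorem~3.5]{HKW}.
\end{remark}

\begin{remark}
Theorem~\ref{criterion} does apply to unbounded matrices. Let $\Omega$ be the unit
ball and $A^\ast=(e_1\otimes e_2-e_2\otimes e_1)\log|x|$. The holes are the balls
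of radius $e^{-1/\e}$. The perforation is regular, because the gradient bound for
extension from $B_{2r}\setminus\overline{B}_r$ to $B_{2r}$ is scale invariant.
Surnachev \cite[Theorem~4.1 and its proof]{Su} shows that $[y,y]_A=0$ on $D(A)$
whenever $\exp(\gamma|A^{skew}|)\in L^1(\Omega)$ for some $\gamma>0$. Since
$[y,y]_A=\langle f,y\rangle-E_A(y)$ on $\Xi$, condition \eqref{energy} holds.
\end{remark}

We close the section with the convergence of optimal solutions (compare
\cite[Theorem~6.6]{HK}). Here we keep the constraint $A^{skew}\in\mathcal{Q}$ in
the regularized problems. It is missing from their definition in \cite{HK}, but
the compactness argument there relies on it.

\begin{corollary}
Let the perforation be regular and let \eqref{energy} hold. Restrict the controls
in \eqref{ocpe} to $A\in\Aad$. Then these problems have minimizers, and their
minimal values $m_\e$ tend to $m=\min_\Xi I$. Any sequence of minimizers
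$(A_\e,v_\e,y_\e)$ has a subsequence along which
\[
A_\e\to A^0\ \text{in }L^2,\qquad P_\e y_\e\wto y^0\ \text{in }H^1_0(\Omega),
\qquad\e^{-\sigma}\|v_\e\|^2_{-1/2}\to0,
\]
where $(A^0,y^0)$ is optimal for \eqref{ocp}. If $A^\ast$ is of $\F$-type, the
hypotheses hold and this subsequence $w$-converges to $(A^0,y^0)$.
\end{corollary}

\begin{proof}
For fixed $\e$ the cost bounds $v$ and $y$, and $\Aad$ is compact. So
Lemma~\ref{ws}, with $\xi_k=\chi_\e\nabla y_k$ along a minimizing sequence,
yields a minimizer. The recovery sequences of Step~2 have controls in $\Aad$,
whence $\limsup m_\e\le m$. In particular $\|v_\e\|^2_{-1/2}=O(\e^\sigma)$. By
compactness of $\Aad$ and Lemma~\ref{limit}, every subsequence has a further
subsequence with a limit $(A^0,y^0)\in\Xi$, and along it
\[
m\le I(A^0,y^0)\le\lim J_\e(A_\e,y_\e)\le\liminf m_\e\le\limsup m_\e\le m .
\]
So equality holds throughout, which proves the convergence claims. For $A^\ast$
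of $\F$-type we have $v_\e=0$ for small $\e$, so \eqref{wconv} holds as well.
\end{proof}

\section{On Approximation of Non-Variational Solutions}\label{s4}

An optimal pair with $E_A(y)\ne\langle f,y\rangle$ is called non-variational in
\cite{HK}, and the perforated problems were designed to reach such pairs. By
Step~3 in the proof of Theorem~\ref{criterion}, for a regular perforation these
pairs have no recovery sequence when the penalty uses $\|\cdot\|_{-1/2}$.
However, the idea of \cite{HK} to use a conormal derivative as the fictitious
control does work with a weaker penalty. Put
\[
|v|_\ast=\sup\{\langle v,\varphi\rangle:\varphi\in C_0^\infty(\Omega),\
|\nabla\varphi|\le1\},\qquad
\mu_\e=\e+\big\|1+|A^\ast|\big\|_{L^2(Q_\e)} .
\]

\begin{proposition}
Let the perforation be regular. Replace the penalty in \eqref{ocpe} by
$\mu_\e^{-2}|v|_\ast^2$, and replace \eqref{wconv} by the conditions
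$|v_\e|_\ast\to0$ and $\chi_\e\nabla y_\e\wto\nabla y$ in $L^2$. Then \eqref{ocp}
is the variational limit of the modified problems, whether or not \eqref{energy}
holds.
\end{proposition}

\begin{proof}
Condition (d) holds as before. In (dd), the sequence $P_\e y_\e$ is bounded and
its only weak cluster point is $y$, while $\langle v_\e,\varphi\rangle\to0$ for
$\varphi\in C_0^\infty(\Omega)$. So (dd) follows from Lemma~\ref{ws} and
Rellich's theorem.

For (ddd), let $(A,y)\in\Xi$ and write $\chi_\e f_\e-f=-\dv G_\e$ with $G_\e\to0$
in $L^2(\Omega;\R^N)$. Let $z_\e\in V_\e$ solve
$\int_{\Omega_\e}(A\nabla z_\e-G_\e)\cdot\nabla\varphi\,dx=0$ for all
$\varphi\in V_\e$, and set $y_\e=y+z_\e$ on $\Omega_\e$. Then
$\alpha\|z_\e\|_\e\le\|G_\e\|_{L^2}$, so $\chi_\e\nabla y_\e\to\nabla y$ in $L^2$
and $J_\e(A,y_\e)\to I(A,y)$. The functional
\[
\ell_\e(\varphi)=\int_{\Omega_\e}
(A\nabla y_\e\cdot\nabla\varphi-f_\e\varphi)\,dx
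\]
is bounded on $V_\e$, and \eqref{state} gives
\[
\ell_\e(\varphi)=-\int_{Q_\e}(A\nabla y+G_\e)\cdot\nabla\varphi\,dx
\quad\forall\,\varphi\in C_0^\infty(\Omega).
\]
Hence $\ell_\e$ vanishes on $H^1_0(\Omega_\e)$, the kernel of the trace on
$\Gamma_\e$. It therefore defines $v_\e\in H^{-1/2}(\Gamma_\e)$ with
$(A,v_\e,y_\e)\in\Xi_\e$. By the Cauchy--Schwarz inequality,
\[
|v_\e|_\ast\le C\mu_\e\big(\|\nabla y\|_{L^2(Q_\e)}+\|G_\e\|_{L^2}\big)
=o(\mu_\e),
\]
so both $|v_\e|_\ast$ and the penalty tend to zero.
\end{proof}

\end{document}
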